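\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}
\newcommand{\D}{\mathcal{D}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\RS}{\mathsf{RS}}
\newcommand{\hi}{\mathsf{hi}}
\newcommand{\lo}{\mathsf{lo}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}

\title{Lossless Metric Learning for Individual Fairness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
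Individual Fairness needs a similarity metric. Ilvento proposed to learn an underestimate of one, a submetric, from a human arbiter's judgments about a few representative individuals. Her guarantees require a tightly clustered population, and they do not bound the utility lost by underestimating.
We prove that for every metric and every population, a number of random representatives depending only on the accuracy and the number of outcomes determines a submetric that loses almost no utility, for all loss functions at once and relative to all fair classifiers.
For two outcomes, we bound this number below by the Ruzsa--Szemer\'edi function and above by a polynomial in the constant of the cycle removal lemma. In particular it is superpolynomial, and no efficient learner exists even when distance thresholds have VC dimension one. For $q$ outcomes it is at least exponential in $q$.
These costs come from fixing the metric before the loss. When the loss is known, $O(\log q)$ representatives suffice at constant accuracy. For two outcomes, $\Theta(\eps^{-1}\log(1/\delta))$ are necessary and sufficient to treat each individual fairly relative to all but an $\eps$ fraction of the population with probability $1-\delta$.
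\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

Dwork, Hardt, Pitassi, Reingold and Zemel \cite{DHPRZ} divide fair classification between two parties. Society supplies a metric saying who is similar to whom. A vendor then minimizes any loss it likes, subject to the constraints of that metric.

\begin{definition}[Individual Fairness \cite{DHPRZ}]
Let $\D:U\times U\to[0,1]$ be a metric on a universe $U$, let $O$ be a set of $q\ge2$ outcomes, and let $d$ be total variation distance. A classifier $C:U\to\Delta(O)$ is \emph{$\D$-fair} if $d(C(x),C(y))\le\D(x,y)$ for all $x,y\in U$.
\end{definition}

Ilvento \cite{Ilv} showed how society's part could be carried out by a human arbiter. The arbiter compares individuals with a few random \emph{representatives}, and the answers are assembled into a \emph{submetric}, which may underestimate distances but should not overestimate them. If most individuals have a $b$ fraction of the population very close to them, then about $1/b$ representatives preserve a constant fraction of most large distances.

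Two questions remain. The first is whether the density assumption is needed, since $b$ is typically exponentially small in the dimension. The second is what the vendor loses. As Ilvento observes \cite[Section 8.8]{Ilv}, the fraction of distances preserved does not tell us how useful a submetric is. A few underestimates can tie together everyone the vendor wants to separate.

In this work we ask whether a bounded number of judgments per person can replace an \emph{arbitrary} metric at almost no cost to \emph{any} vendor. We show that it can. We also show that the number of judgments required is tied to the graph removal lemma, and that it drops to a polynomial once the loss is known. This introduction states the results, and Section \ref{sec:related} discusses related work. Sections \ref{sec:defs}--\ref{sec:gen} contain the proofs.

\subsection{Model}

We use the exact arbiter of \cite{Ilv}. A \emph{real-valued query} returns a distance. A \emph{triplet query} compares two distances with a common endpoint, and a \emph{quad query} compares any two distances. The universe is finite or countable, individuals are drawn from a distribution $\U$, and a metric may give distance zero to distinct individuals. We assume nothing else about $\D$ or $\U$.

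A hypothesis \emph{uses $k$ representatives} if, after training, all it needs from the arbiter about a new individual is her distances to $k$ fixed individuals. Section \ref{sec:gen} explains how to obtain these distances almost entirely from comparisons. It also removes the arbiter after training under Ilvento's assumption that distance thresholds are learnable.

\subsection{Preliminary terminology and definitions}

As in \cite{DHPRZ}, a \emph{loss} is a function $L:U\times O\to[0,1]$ that the vendor can evaluate, for instance using its own predictor. Write
\[
L(C)=\E_{x\sim\U}\,\E_{o\sim C(x)}L(x,o),\qquad \OPT(\D,L)=\min\{L(C): C\text{ is $\D$-fair}\}.
\]
The minimum exists by compactness. Our first definition is the error guarantee that \cite{Ilv} requires of a learned hypothesis. The second replaces her notion of nontriviality.

\begin{definition}[$(\alpha,\eps)$-submetric]
A metric $\D'$ is an $(\alpha,\eps)$-submetric of $\D$ if $\Pr_{x,y\sim\U}[\D'(x,y)>\D(x,y)+\alpha]\le\eps$.
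\end{definition}

\begin{definition}[$\eta$-lossless]
$\D'$ is \emph{$\eta$-lossless for $L$} if $\OPT(\D',L)\le\OPT(\D,L)+\eta$. It is \emph{$\eta$-lossless} if this holds for every loss $L$.
\end{definition}

Some $\eps>0$ is unavoidable. Suppose $N$ individuals are at mutual distance $1$, and the vendor wants to accept one given half and reject the other. A lossless $\D'$ must keep most pairs across the two halves far apart. Any one of these distances could instead have been $1/2$, and $o(N^2)$ queries will almost surely miss a randomly chosen one.

\subsection{Contributions}

\textbf{Every metric has a learnable lossless submetric.}
Our main theorem involves no density, dimension or hypothesis class.

\begin{theorem}\label{thm:main}
For all $q\ge2$ and $\alpha,\eps,\eta,\delta\in(0,1)$ there are integers $k,n$ and a learner with the following property for every $U$, $\U$ and $\D$. The learner draws $k$ representatives and $n$ further individuals from $\U$. With probability at least $1-\delta$, it outputs an $(\alpha,\eps)$-submetric $\D'$ that uses these $k$ representatives and satisfies:
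\begin{quote}
every $\D$-fair classifier agrees with some $\D'$-fair classifier outside a set of individuals of weight at most $\eta$.
\end{quote}
In particular, $\D'$ is $\eta$-lossless.
\end{theorem}

The proof gives $k$ at most $1/\delta$ times a tower of twos of height $\mathrm{poly}(2^q/(\alpha\eps\eta))$. The next two theorems explain why bounds of this kind appear.

\medskip\noindent\textbf{The cost is tied to the removal lemma.}
Let $\zeta(c,\theta)\in(0,1]$ be a constant for the following partite cycle removal lemma. For $3\le c'\le c$, if disjoint vertex sets $V_1,\dots,V_{c'}$ of a common size $N$ span at most $\zeta(c,\theta)N^{c'}$ cycles $v_1\cdots v_{c'}$ with $v_i\in V_i$, then deleting at most $\theta N^2$ edges destroys all such cycles. Orienting edges from $V_i$ to $V_{i+1}$ makes this a case of the directed removal lemma \cite{AS}. Fox's proof \cite{Fox}, which covers that case, lets $1/\zeta$ be a tower of height $O_c(\log(1/\theta))$.

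\begin{theorem}\label{thm:removal}
Let $q=2$, $m=\lceil2/\alpha\rceil$ and $\theta=\min\{\eps,\eta\}/(50m^32^m)$. Then Theorem \ref{thm:main} holds with
\[
k\le\delta^{-1}\big(\theta^{m}\,\zeta(m+1,\theta)\big)^{-O(1)}.
\]
\end{theorem}

For the converse, let $\RS(\beta)$ be the largest $n$ for which some bipartite graph with $n$ vertices on each side is a union of at least $\beta n$ edge-disjoint induced matchings, each of size at least $\beta n$. Ruzsa and Szemer\'edi \cite{RS} proved that this number is finite. Their construction from Behrend's sets \cite{Beh} gives $\RS(\beta)\ge(1/\beta)^{\Omega(\log(1/\beta))}$. The best published upper bound is Fox's tower of height $O(\log(1/\beta))$.

Our lower bounds apply to any randomized learner making adaptive queries of all three types, whether or not it uses representatives. They apply even if only one loss must be served. Call a learner \emph{$\eps$-oblivious} if it does not see the loss and, for each $\D$ and $L$, it outputs with probability at least $9/10$ a $(1/5,\eps)$-submetric that is $\eps$-lossless for $L$.

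\begin{theorem}\label{thm:lower}
In each statement, $\U$ is uniform on a universe of size $N$.
\begin{enumerate}
\item[(a)] For $\eps=10^{-4}$ and all large $q$, there is $N=2^{\Omega(q)}$ for which an $\eps$-oblivious learner needs $\Omega(N^2)$ queries.
\item[(b)] For $q=2$, $\eps\le1/400$ and $N=2\,\RS(20\sqrt\eps)$, an $\eps$-oblivious learner needs at least $25\eps N^2$ queries.
\item[(c)] With the parameters of (b), it needs at least $3\sqrt\eps\,N$ queries even if $\D$ is promised to lie in a known family in which, for each $r$ and $t$, the possible threshold functions $x\mapsto\one[\D(r,x)\le t]$ have VC dimension at most one.
\end{enumerate}
\end{theorem}

A learner that sees only distances to $k$ representatives can be run with $kN$ queries. So for two outcomes, $\alpha=1/5$, $\delta=1/10$ and $\eta=\eps$, the least $k$ for such a learner satisfies
\[
50\eps\cdot\RS(20\sqrt\eps)\ \le\ k\ \le\ \big(\eps\cdot\zeta(11,\Omega(\eps))\big)^{-O(1)}.
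\]
Thus $k$ is superpolynomial in $1/\eps$ and at most a tower of height $O(\log(1/\eps))$. Lowering that height to $o(\log(1/\eps))$ would improve Fox's bound for the Ruzsa--Szemer\'edi problem. Part (c) shows that threshold learnability, which makes the learner of \cite{Ilv} efficient, cannot make a lossless learner efficient.

\medskip\noindent\textbf{Knowing the loss removes the barrier.}
If the hypothesis may consult $L$, the dependence on $q$ falls from at least exponential to logarithmic, and the dependence on $\eps$ becomes polynomial.

\begin{theorem}\label{thm:known}
There is a polynomial-time learner that, given $L$, uses $O\big(\log(q/\delta)/(\alpha\eps\eta)^2\big)$ random representatives. For every $\D$ and $\U$, with probability at least $1-\delta$ it outputs an $(\alpha,\eps)$-submetric that is $\eta$-lossless for $L$.
\end{theorem}

For two outcomes we obtain the optimal number of representatives, with no additive error and a guarantee for each individual. Let $\rho_\eps(x)$ be the radius of the smallest closed ball around $x$ of weight at least $\eps$.

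\begin{theorem}\label{thm:sharp}
Let $q=2$ and $\eps,\eta,\delta\in(0,1/2)$. There is a polynomial-time learner that, given $L$, outputs a metric $\D'$ and a $\D'$-fair classifier $C$ using $k=O(\eps^{-1}\log\frac1{\eta\delta})$ representatives. For every $\D$ and $\U$:
\begin{enumerate}
\item[(a)] With probability at least $1-\delta$, $L(C)\le\OPT(\D,L)+\eta$.
\item[(b)] For each $x\in U$, with probability at least $1-\delta$,
\[
\Pr_{y\sim\U}[\D'(x,y)>\D(x,y)]\le\eps
\quad\text{and}\quad
\D'(x,y)\le\D(x,y)+2\rho_\eps(x)\ \text{ for all }y\in U.
\]
\end{enumerate}
Conversely, let $\eps\le1/32$ and $\eta\le0.03$. Any learner with these guarantees whose classifier treats a non-representative $x$ according to $L(x,\cdot)$ and her distances to the representatives needs $k\ge\frac1{32\eps}\ln\frac1{100\delta}$.
\end{theorem}

In the dense populations studied in \cite{Ilv}, $\rho_\eps$ is small for most individuals, so (b) protects them against every comparison.

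\section{Related Work}\label{sec:related}

Most guarantees for learning a fairness metric assume a parametric form. Gillen et al.\ \cite{GJKR}, Mukherjee et al.\ \cite{MYBS} and, recently, Olson et al.\ \cite{OZDS} learn Mahalanobis distances. Nonparametric methods, including \cite{Ilv} and the query algorithms of Kumar and Dasgupta \cite{KD}, cover the space with small balls. Estimating distances from random reference points goes back to the beacons of Kleinberg, Slivkins and Wexler \cite{KSW}, whose near-exact estimates assume bounded doubling dimension. Shah \cite{Shah} studies the cost of committing to scores before an elicited standard is known, and shows how chains of constraints amplify it.

A second line of work allows arbitrary metrics and learns a classifier directly. Rothblum and Yona \cite{RY} introduced fairness on most pairs and proved generalization for classes of bounded complexity. Jung et al.\ \cite{Jung} and Bechavod, Jung and Wu \cite{BJW} also compete with a fixed class. Kim, Reingold and Rothblum \cite{KRR} and Petersen et al.\ \cite{PMSY} post-process unrestricted predictions on a fixed set of individuals. Our benchmark is the set of all fair classifiers, and our hypotheses apply to unseen individuals. This is consistent with the dimension-dependent bounds for learning Lipschitz classifiers \cite{GKK}, because our vendor can evaluate its loss. To our knowledge, lossless submetrics have not been constructed or ruled out before for general metrics.

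Several of our tools come from extremal combinatorics. That adjacency to a few random vertices determines the coarse structure of a dense graph is a theme of \cite{GGR,FK,LS}. Lemma \ref{lem:sketch} is a version of this fact. Theorems \ref{thm:removal} and \ref{thm:lower}(b) parallel the upper bound of Hoppen et al.\ \cite{Hop} and the lower bound of Fox and Zhao \cite{FZ} for approximate graph homomorphisms. The additional difficulty here is that one hypothesis must serve every Lipschitz function and every metric consistent with the arbiter's answers. Random subgraphs of Ruzsa--Szemer\'edi graphs were used by Goel, Kapralov and Khanna \cite{GoKK} to bound matching covers, and Assadi et al.\ \cite{ABKL} construct such covers by regularity.

Theorem \ref{thm:known} applies stochastic mirror descent \cite{NJLS} in a space of functions. Stochastic methods of this kind have been used for dual optimal transport \cite{GCPB}. Theorem \ref{thm:sharp} combines McShane's extension formula \cite{McS}, a sampling argument in the style of Clarkson \cite{Cla}, and sample compression \cite{LW}. Its two-stage structure is modeled on the clique tester of \cite{GGR} and on Sapozhenko's graph containers \cite{Sap}.

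\section{Additional definitions and terminology}\label{sec:defs}

\paragraph{Levels and cells.}
Let $m=\lceil2/\alpha\rceil$. The \emph{level} of a pair $(x,y)$ is $\lceil m\D(x,y)\rceil$. For $0\le j<m$, let $A_j(x,y)$ be the indicator of level $j$. Pairs of level $m$ can never be overestimated by more than $\alpha$, so we ignore them. The \emph{signature} of $x$ lists the levels of $(r,x)$ over the representatives $r$. A \emph{cell} is the set of individuals with a given signature.

\paragraph{Kernels.}
Given a distribution $\nu$, a \emph{kernel} is a $[0,1]$-valued function of two individuals. It acts on $L^2(\nu)$ by $(Av)(x)=\E_{y\sim\nu}A(x,y)v(y)$, and products of kernels are products of operators. We write $\|A\|_2$ for the $L^2(\nu\times\nu)$ norm, which is the Hilbert--Schmidt norm. Thus $\|A\|_\op\le\|A\|_2\le1$. For a set $F$ of pairs, let $A[F]=\E_{x,y\sim\nu}[A(x,y)\one_F(x,y)]$. Then
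\[
|A[S\times T]-B[S\times T]|\le\|A-B\|_\op .
\]
A \emph{cell kernel} depends only on the cells of its arguments.

\paragraph{Closure.}
The \emph{closure} of a symmetric $h:U\times U\to[0,1]$ is the shortest-path metric with edge lengths $h$. It is at most $h$. By the triangle inequality for $d$, a classifier with $d(C(x),C(y))\le h(x,y)$ for all $x,y$ is fair for the closure. If $h$ is a cell kernel, the closure distance between distinct individuals depends only on their cells.

\section{From human judgments to kernels}\label{sec:sketch}

Signatures need not predict any individual distance. They do, however, estimate the density of walks of length three. The next lemma shows that this density determines a symmetric kernel in operator norm.

\begin{lemma}\label{lem:cube}
Symmetric kernels $A,B$ satisfy $\|A-B\|_\op^4\le4\|A^3-B^3\|_2$.
\end{lemma}
\begin{proof}
Write $A=M+E$ and $B=M-E$. Then $A^3-B^3=2(M^2E+MEM+EM^2+E^3)$, so
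\[
\tr\big((A-B)(A^3-B^3)\big)=4\big(2\tr(M^2E^2)+\tr(MEME)+\tr E^4\big)\ge4\tr E^4 .
\]
Here we used $|\tr(MEME)|\le\|ME\|_2^2=\tr(M^2E^2)$. The right side equals $\frac14\tr(A-B)^4\ge\frac14\|A-B\|_\op^4$. The left side is at most $\|A^3-B^3\|_2$, because $\|A-B\|_2\le1$.
\end{proof}

Lemma \ref{lem:sketch} summarizes everything the learners of Theorems \ref{thm:main} and \ref{thm:removal} take from the arbiter. For each level, it provides a convex set of candidates, all close to the truth.

\begin{lemma}\label{lem:sketch}
Let $\gamma\in(0,1)$. Draw $k=O(m\gamma^{-24}/\delta)$ representatives and $n=n(m,\gamma,\delta)$ further individuals. From their signatures one can determine the cell weights of a distribution $\nu$ on $U$, and compact convex sets $\G_0,\dots,\G_{m-1}$ of symmetric cell kernels, such that with probability at least $1-\delta$:
\begin{enumerate}
\item $\nu$ is within $\gamma$ of $\U$ in total variation;
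\item $\G_j$ contains the kernel $\bar A_j$ obtained by averaging $A_j$ under $\nu$ over each pair of cells;
\item $\|W-A_j\|_\op\le\gamma$ on $L^2(\nu)$ for every $W\in\G_j$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $\tau=(\gamma^4/32)^3$, $\xi=\tau^2/16$ and $k=2\lceil m/(\xi\delta)\rceil$.

\textbf{Estimating the cube.}
Arrange the representatives in pairs $(r_i,r_i')$, and define the cell kernel
\[
K_j(x,y)=\frac2k\sum_{i=1}^{k/2}A_j(x,r_i)A_j(r_i,r_i')A_j(r_i',y).
\]
This is an unbiased estimate of $A_j^3(x,y)$, with the cube taken under $\U$, and its variance is at most $1/(2k)$. By Markov's inequality, with probability at least $1-\delta/2$ we have $\|K_j-A_j^3\|_2^2\le\xi$ under $\U$ for all $j$. We will only use the weaker bound $6\xi$.

Let $\nu$ give each cell its empirical weight among the $n$ individuals, and let it be proportional to $\U$ within each cell. There are at most $(m+1)^k$ cells. So for large enough $n$, with probability at least $1-\delta/2$, $\nu$ is within $\xi$ of $\U$. Replacing $\U$ by $\nu$ changes each entry of the cube by at most $2\xi$, and changes the mean of any $[0,1]$-valued function of pairs by at most $2\xi$. From now on we work under $\nu$, where
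\[
\|K_j-A_j^3\|_2\le\sqrt{8\xi}+2\xi\le\tau .
\]

\textbf{The candidates.}
Let $\G_j$ be the convex hull of the symmetric cell kernels $W$ with $\|W^3-K_j\|_2\le7\tau^{1/3}$. Each such $W$ has $\|W^3-A_j^3\|_2\le8\tau^{1/3}$, so $\|W-A_j\|_\op\le\gamma$ by Lemma \ref{lem:cube}. This bound passes to the convex hull.

\textbf{The cell average is a candidate.}
Let $\Pi$ be the orthogonal projection onto functions that are constant on cells, so $\bar A_j=\Pi A_j\Pi$. (Set $\bar A_j=0$ on cells of weight zero.) If $v$ is a unit vector with $\Pi v=0$, then $K_jv=0$ and hence $\|A_j^3v\|\le\tau$. Expanding $v$ in eigenvectors of $A_j$ and applying Jensen's inequality gives $\|A_jv\|\le\tau^{1/3}$. Therefore
\[
\|A_j-\bar A_j\|_\op\le\|A_j(I-\Pi)\|_\op+\|(I-\Pi)A_j\Pi\|_\op\le2\tau^{1/3}.
\]
Replacing one factor at a time gives $\|A_j^3-\bar A_j^3\|_2\le6\tau^{1/3}$. Thus $\bar A_j\in\G_j$.
\end{proof}

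\section{Constructing lossless submetrics}\label{sec:upper}

\subsection{Any number of outcomes}

We use Szemer\'edi's regularity lemma \cite{Sze} in the following standard analytic form (see \cite{LS}). Let $B_0,\dots,B_{m-1}$ be kernels on a finite probability space. For sets $P,Q$, let $b_j(P,Q)$ be the mean of $B_j$ on $P\times Q$, taken to be zero if $P\times Q$ has weight zero, and put
\[
\mathrm{irr}_j(P,Q)=\max_{S\subseteq P,\,T\subseteq Q}\big|B_j[S\times T]-b_j(P,Q)\nu(S)\nu(T)\big|.
\]
For every $\theta>0$ there is a partition into at most $M(m,\theta)$ parts with $\sum_{j,P,Q}\mathrm{irr}_j(P,Q)\le\theta$. Here $M(m,\theta)$ is a tower of height $O(m^3/\theta^2)$. Indeed, while the sum exceeds $\theta$, refining by the maximizing sets for the worst $j$ raises that kernel's mean square density by at least $(\theta/m)^2$.

The learner imposes a constraint between two parts only when any two large subsets of them contain a pair that truly has this constraint. Every fair classifier must then obey it, apart from a few extreme individuals in each part.

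\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\rho=\eta/2^{q+1}$, $\theta=\eps\rho^2/8$, $M=M(m,\theta)$ and $\gamma=\theta/(mM^2)$. Assume the conclusions of Lemma \ref{lem:sketch}.

\textbf{Construction.}
Choose any $B_j\in\G_j$, and apply the regularity lemma on the space of cells. Put $e_j(P,Q)=\mathrm{irr}_j(P,Q)+\gamma$, so that $\sum_{j,P,Q}e_j(P,Q)\le2\theta$. For arbitrary sets of individuals $S\subseteq P$ and $T\subseteq Q$,
\begin{equation}\label{eq:reg}
\big|A_j[S\times T]-b_j(P,Q)\nu(S)\nu(T)\big|\le e_j(P,Q).
\end{equation}
To see this, first replace $A_j$ by $B_j$, at a cost of at most $\gamma$. The resulting expression is bilinear in the fractions of the cells that $S$ and $T$ occupy, so its extremes are attained at unions of cells.

Call $(P,Q)$ \emph{$j$-tight} if $b_j(P,Q)\rho^2\nu(P)\nu(Q)>e_j(P,Q)$. For $x\in P$ and $y\in Q$, let $h(x,y)$ be the least $j/m$ for which $(P,Q)$ is $j$-tight, or $1$ if there is none. Output the closure $\D'$ of $h$.

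\textbf{Overestimates.}
A pair of level $j$ lying in a $j$-tight pair of parts has $\D'\le j/m\le\D+\alpha$. If $(P,Q)$ is not $j$-tight, then \eqref{eq:reg} gives $A_j[P\times Q]\le2e_j(P,Q)/\rho^2$. So the overestimated pairs have weight at most $4\theta/\rho^2=\eps/2$ under $\nu$, and at most $\eps/2+2\gamma\le\eps$ under $\U$.

\textbf{Preserving fair classifiers.}
Let $C$ be $\D$-fair. Call $x\in P$ \emph{typical} if for every $E\subseteq O$ the set
\[
S(x,E)=\{x'\in P: C(x')(E)\ge C(x)(E)\}
\]
has weight at least $\rho\nu(P)$. For a fixed $E$, the members of $P$ failing this test form a nested union of sets of weight less than $\rho\nu(P)$. Hence the atypical members of $P$ have weight at most $2^q\rho\nu(P)=\eta\nu(P)/2$. All atypical individuals together have weight at most $\eta/2+\gamma\le\eta$ under $\U$. Every nonempty part contains a typical individual, since in a part of weight zero everyone is typical.

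Let $(P,Q)$ be $j$-tight, let $x\in P$ and $y\in Q$ be typical, and fix $E\subseteq O$. By \eqref{eq:reg} and tightness, there is a pair $(x',y')$ of level $j$ in $S(x,E)\times S(y,O\setminus E)$. Then
\[
C(x)(E)-C(y)(E)\le C(x')(E)-C(y')(E)\le\D(x',y')\le j/m .
\]
Maximizing over $E$ shows that $d(C(x),C(y))\le h(x,y)$ for all typical $x,y$.

Define $C'$ by keeping $C$ on typical individuals, and giving each atypical individual the distribution of a typical member of her part. Since $h$ depends only on the parts, $C'$ obeys $h$ on every pair. It is therefore $\D'$-fair.
\end{proof}

\subsection{Two outcomes and the removal lemma}

For $q=2$ we identify a classifier with its acceptance probability $f:U\to[0,1]$. Fairness then means that $f$ is $1$-Lipschitz. A hypothesis harms $f$ when a short chain of its constraints leads from high values of $f$ to low values. Adding a vertex that stands for $f$ closes such a chain into a cycle, which is what we will remove.

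Throughout this subsection $\theta$ is as in Theorem \ref{thm:removal}, $\zeta=\zeta(m+1,\theta)$ and $3\le c\le m+1$. We write $\overline H$ for the complement of a set of pairs $H$. We first record a weighted form of the removal lemma.

\begin{lemma}\label{lem:weighted}
Let $V_1,\dots,V_c$ be finite probability spaces and let $W_i:V_i\times V_{i+1}\to[0,1]$, with indices modulo $c$. Suppose $\E\prod_iW_i(v_i,v_{i+1})\le\theta^c\zeta/2$. Then there are $H_i\subseteq V_i\times V_{i+1}$ such that $\sum_iW_i[\overline{H_i}]\le3c\theta$ and no $(v_1,\dots,v_c)$ has $(v_i,v_{i+1})\in H_i$ for all $i$.
\end{lemma}
\begin{proof}
Discard pairs with $W_i<\theta$ or with an endpoint of weight zero. This costs at most $c\theta$, and the remaining pairs form a graph with cycle density at most $\zeta/2$. Blow each $V_i$ up to $N$ vertices, giving each point a number of copies proportional to its weight, up to rounding. For large $N$ the cycle density is at most $\zeta$, so deleting at most $\theta N^2$ edges destroys all the cycles.

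Now discard a pair if at least a $1/c$ fraction of its copies were deleted. For large $N$ this costs at most $2c\theta$. If a cycle of pairs remained, then by a union bound a random copy of it would avoid all deleted edges with positive probability, a contradiction.
\end{proof}

The learner knows neither the true kernels nor the vendor's classifier, so it cannot apply Lemma \ref{lem:weighted} directly. The next lemma shows that a single deletion works for all possibilities.

\begin{lemma}[Simultaneous removal]\label{lem:minimax}
Let $(\Sigma,\nu)$ be a finite probability space and let $c=p+2$. Let $\W$ be a nonempty compact convex set of $p$-tuples of kernels on $\Sigma$, and let $\F$ be a nonempty family of pairs of subsets of $\Sigma$. Suppose that
\begin{equation}\label{eq:sparse}
\langle\one_S,W_1\cdots W_p\one_T\rangle\le\theta^c\zeta/2\qquad\text{for all }(W_1,\dots,W_p)\in\W
\end{equation}
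whenever $(S,T)\in\F$. Then there are $H_1,\dots,H_p\subseteq\Sigma^2$, and sets $X_{S,T}\subseteq\Sigma$ for $(S,T)\in\F$, such that:
\begin{enumerate}
\item $\sum_iW_i[\overline{H_i}]\le3c^2\theta$ for every tuple in $\W$;
\item $\nu(X_{S,T})\le3c^2\theta$ for every $(S,T)\in\F$;
\item for no $(S,T)\in\F$ is there a walk $v_0,\dots,v_p$ from $S\setminus X_{S,T}$ to $T\setminus X_{S,T}$ with $(v_{i-1},v_i)\in H_i$ for all $i$.
\end{enumerate}
\end{lemma}
\begin{proof}
Consider a zero-sum game. The minimizer picks sets $H_i$ and $X_{S,T}$ satisfying condition 3, and so has finitely many pure strategies. The maximizer picks a tuple in $\W$ and a distribution $\lambda$ on $\F$. The payoff is
\[
\sum_iW_i[\overline{H_i}]+\E_{(S,T)\sim\lambda}\,\nu(X_{S,T}),
\]
which is affine in the maximizer's choice.

\textbf{Responding to one choice.}
Apply Lemma \ref{lem:weighted} to the space $(\F,\lambda)$ followed by $p+1$ copies of $\Sigma$. Join $(S,T)$ to the first copy by $\one_S$ and to the last copy by $\one_T$, and place $W_1,\dots,W_p$ between consecutive copies. By \eqref{eq:sparse} the cycle density is small enough. Let $X_{S,T}$ consist of the points of $S$ in the first copy, and of $T$ in the last copy, whose edge to $(S,T)$ is discarded. Condition 3 then holds, and the payoff is at most $3c\theta$.

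\textbf{Responding to all choices.}
By the minimax theorem, some mixed strategy has expected payoff at most $3c\theta$ against every choice. Let $H_i^*$ consist of the pairs that it omits from $H_i$ with probability less than $1/c$. Let $X_{S,T}^*$ consist of the points that it puts in $X_{S,T}$ with probability at least $1/c$. Markov's inequality gives conditions 1 and 2, taking $\lambda$ to be a point mass for the latter.

Suppose a walk violated condition 3 for the starred sets. The mixed strategy removes each of its $p$ edges and two endpoints with probability less than $1/c$. So the walk survives some pure strategy, which is impossible.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:removal}]
Apply Lemma \ref{lem:sketch} with $\gamma=\theta^{m+3}\zeta/(2m)$, which gives the stated $k$, and assume its conclusions. Let $\Sigma$ be the set of cells of positive $\nu$-weight.

\textbf{Construction.}
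A \emph{word} is a nonempty sequence of levels $w=(w_1,\dots,w_p)$ with $|w|:=\sum_i(w_i+1)<m$. There are fewer than $2^m$ words, and each has $c=p+2\le m+1\le2m$. For each word, take $\W=\G_{w_1}\times\dots\times\G_{w_p}$, and let $\F^w$ consist of all pairs of subsets of $\Sigma$ that satisfy \eqref{eq:sparse}. Lemma \ref{lem:minimax} supplies sets $H_i^w$ and $X^w_{S,T}$.

Say that cells $\sigma,\sigma'\in\Sigma$ \emph{admit} level $j$ if both $(\sigma,\sigma')$ and $(\sigma',\sigma)$ lie in $H_i^w$ for all $w,i$ with $w_i=j$. Let $h(x,y)$ be the least $(j+1)/m$ such that the cells of $x$ and $y$ admit $j$, or $1$ if there is none. Output the closure $\D'$ of $h$.

\textbf{Overestimates.}
A pair of level $j$ whose cells admit $j$ has $\D'\le(j+1)/m\le\D+\alpha$. Since $\bar A_j\in\G_j$, condition 1 bounds the $\nu$-weight of the other pairs of level below $m$ by $2\cdot2^m\cdot12m^2\theta\le\eps/2$. Passing to $\U$ adds at most $2\gamma\le\eps/2$.

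\textbf{Preserving fair classifiers.}
Let $f$ be $\D$-fair. For a word $w$ and $s\in\{0,\dots,m-1\}$, put
\[
S=\{x:f(x)\ge(s+|w|)/m\},\qquad T=\{y:f(y)<(s+1)/m\}.
\]
From $S$ to $T$ the value of $f$ drops by more than $(|w|-1)/m$. A chain whose steps have levels $w_1,\dots,w_p$ has $\D$-length at most $(|w|-1)/m$. So no such chain leads from $S$ to $T$, and $\langle\one_S,A_{w_1}\cdots A_{w_p}\one_T\rangle=0$. Replacing one factor at a time gives $\langle\one_S,W_1\cdots W_p\one_T\rangle\le p\gamma$ throughout $\W$.

Let $S'$ be the set of cells of $\Sigma$ in which $S$ has relative weight at least $\theta$, and define $T'$ likewise. Because the $W_i$ are cell kernels,
\[
\langle\one_{S'},W_1\cdots W_p\one_{T'}\rangle\le p\gamma/\theta^2\le\theta^c\zeta/2 .
\]
Thus $(S',T')\in\F^w$. Mark the members of $S$ outside $S'$, the members of $T$ outside $T'$, and everyone in $X^w_{S',T'}$. Let $X$ be the set of individuals marked for some $w$ and $s$. Its weight under $\U$ is at most
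\[
m2^m(2\theta+12m^2\theta)+\gamma\le\eta .
\]

Suppose that $x,y\notin X$ and $f(x)-f(y)>\D'(x,y)$. Then $\D'(x,y)<1$, so the admitted levels along a shortest chain from $x$ to $y$ form a word $w$ with $|w|/m=\D'(x,y)$. For $s=\lfloor mf(y)\rfloor$ we have $x\in S$ and $y\in T$. Neither is marked, so the cells of this chain violate condition 3 for $(S',T')$. This contradiction shows that $f$ is $1$-Lipschitz for $\D'$ outside $X$. The McShane extension
\[
g(x)=\min\Big\{1,\ \inf_{z\notin X}\big(f(z)+\D'(z,x)\big)\Big\}
\]
is therefore $\D'$-fair and agrees with $f$ outside $X$.
\end{proof}

\section{Lower bounds on arbiter queries}\label{sec:lower}

In each construction, all distances between distinct individuals lie in $[1/2,1]$, so the triangle inequality is automatic. A query \emph{touches} the one or two pairs whose distances it concerns. Let $Q$ bound the number of queries, and write $N=2n$.

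\subsection{Many outcomes}

With many outcomes, a vendor can want to separate exponentially many specific pairs while keeping all other pairs moderately close. The learner must then find those pairs.

\begin{proof}[Proof of Theorem \ref{thm:lower}(a)]
We may assume $q$ is even, by giving one outcome loss $1$ for everyone if necessary. Random choice gives $n=2^{\Omega(q)}$ sets $E_1,\dots,E_n\subseteq O$ of size $q/2$ whose pairwise intersections have sizes in $[0.2q,0.3q]$.

\textbf{The instance.}
The individuals are $x_1,\dots,x_n,y_1,\dots,y_n$. Choose a uniformly random function $\pi:[n]\to[n]$. Set $\D(x_{\pi(j)},y_j)=1$ for each $j$, and set all other distances between distinct individuals to $3/5$. The loss of $x_i$ is $0$ on $E_i$ and $1$ elsewhere. The loss of $y_j$ is $1$ on $E_{\pi(j)}$ and $0$ elsewhere.

Giving each individual the uniform distribution on her zero-loss outcomes is $\D$-fair, so $\OPT(\D,L)=0$. If $\D'(x_{\pi(j)},y_j)\le4/5$, then the losses of these two individuals sum to at least $1/5$ under any $\D'$-fair classifier.

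\textbf{Few partners are found.}
Let $Z_j$ be the set of $i$ such that the learner touches $(x_i,y_j)$ or outputs $\D'(x_i,y_j)>4/5$. We claim that
\begin{equation}\label{eq:list}
\Pr[\pi(j)\in Z_j\text{ and }|Z_j|\le n/100]\le1/100 .
\end{equation}
Fix the learner's coins and the other values of $\pi$. Run the learner on the metric in which $y_j$ is at distance $3/5$ from everyone else. List the set $Z_j$ of this run, starting with the touched indices in order of first touch. The real run is identical until $(x_{\pi(j)},y_j)$ is touched. So the event in \eqref{eq:list} requires $\pi(j)$ to be among the first $n/100$ entries of a list that is independent of $\pi(j)$. This proves the claim.

\textbf{Counting.}
Suppose $Q\le10^{-4}n^2$. With probability at least $0.8-o(1)$, the following three events all occur:
\begin{itemize}
\item the learner succeeds;
\item the event in \eqref{eq:list} holds for at most $n/10$ indices $j$;
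\item $\pi$ takes at least $n/2$ distinct values.
\end{itemize}
On success, $\sum_j|Z_j|\le2Q+4\eps n^2+n$, so at most $0.06n+100$ indices have $|Z_j|>n/100$. For large $n$, this leaves at least $0.3n$ disjoint pairs $(x_{\pi(j)},y_j)$ with $\pi(j)\notin Z_j$. Hence $\OPT(\D',L)\ge0.03>\eps$, contradicting success.
\end{proof}

\subsection{Two outcomes}

Let $\beta=20\sqrt\eps$, $n=\RS(\beta)$ and $t=\lceil\beta n\rceil$. Deleting surplus edges gives a bipartite graph $G_0$, with $n$ vertices on each side, made of $t$ induced matchings $M_1,\dots,M_t$ of size $t$. Its vertices are the individuals. For a subgraph $G\subseteq G_0$, let $\D_G$ be $1/2$ on the edges of $G$ and $1$ on all other pairs of distinct individuals.

The loss $L_{G,i}$ charges $1$ for rejecting a left endpoint, or accepting a right endpoint, of an edge in $M_i\setminus G$. It charges nothing else. Consider the classifier that accepts those left endpoints, rejects those right endpoints, and accepts everyone else with probability $1/2$. It is $\D_G$-fair because $M_i$ is induced. So $\OPT(\D_G,L_{G,i})=0$.

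Call an edge of $G_0$ \emph{short} if its $\D'$-length is at most $3/4$. We use two facts.
\begin{enumerate}
\item[(i)] If $\D'$ is a $(1/5,\eps)$-submetric of $\D_G$, then at most $4\eps n^2\le t^2/100$ edges of $G$ are not short.
\item[(ii)] If $\D'$ is $\eps$-lossless for $L_{G,i}$, then at most $8\eps n\le t/50$ edges of $M_i\setminus G$ are short. Indeed, each such edge contributes at least $1/(8n)$ to $\OPT(\D',L_{G,i})$.
\end{enumerate}

\begin{proof}[Proof of Theorem \ref{thm:lower}(b)]
Let $G$ contain each edge of $G_0$ independently with probability $1/2$. Guess that an edge belongs to $G$ exactly when it is short. The learner does not see the loss, so the same run satisfies the hypothesis of (i) with probability at least $0.9$, and that of (ii) with probability at least $0.9$ for each $i$. The expected fraction of wrong guesses is therefore at most
\[
(0.1+0.01)+(0.1+0.02)<1/4 .
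\]
On the other hand, conditioned on the coins and the status of the touched edges, each untouched edge is guessed wrongly with probability $1/2$. Hence $\frac12(1-2Q/t^2)<\frac14$, and $Q>t^2/4\ge25\eps N^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}(c)]
The family consists of $\D_{G_0}$ and the metrics $\D_{G_i}$ with $G_i=G_0\setminus M_i$. Since $M_i$ is a matching, each threshold function of $\D_{G_i}$ differs from the corresponding function of $\D_{G_0}$ on at most one individual. So the VC dimension is at most one.

Suppose $Q\le t/3$, and run the learner on $\D_{G_0}$. It touches at most $2t/3$ matchings. By (i), with probability at least $0.9$, all but at most $t/50$ matchings have at least $t/2$ short edges. If such a matching $M_i$ is untouched, the same coins give the same output on $\D_{G_i}$. By (ii), that output is not $\eps$-lossless for $L_{G_i,i}$.

Averaging over $i$, the learner fails on some instance with probability at least $0.9(1/3-1/50)>0.1$. Thus $Q>t/3\ge3\sqrt\eps\,N$.
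\end{proof}

Given the adjacency relation of $G_0$, the thresholds in this family are also learnable efficiently: predict according to $G_0$, and remember the one exception if it appears. Moreover, $\D_{G_0}$ never overestimates $\D_{G_i}$ and is exact on all but a $1/N$ fraction of pairs. It is nearly perfect in the sense of nontriviality, yet it is not $\eps$-lossless.

\section{Choosing representatives when the loss is known}\label{sec:known}

\subsection{Random representatives}

Each individual runs exponential weights over the outcomes. In each round she is pushed by her own loss and, if she is treated unfairly relative to the current representative, toward that representative's treatment.

\begin{proof}[Proof of Theorem \ref{thm:known}]
Let $\lambda=4/(\alpha\eps)$, $B=1+\lambda$ and $k=\lceil8B^2\ln(q/\delta)/\eta^2\rceil$. Consider the convex functional
\[
\Phi(C)=L(C)+\frac\lambda2\,\E_{x,y\sim\U}\big(d(C(x),C(y))-\D(x,y)\big)_+ .
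\]
An optimal fair classifier $C^*$ has $\Phi(C^*)=\OPT(\D,L)$.

\textbf{Construction.}
Let $C_1(x)$ be uniform on $O$. Given $C_t$, define the vector $s_t(x,y)=\frac12\mathrm{sign}(C_t(x)-C_t(y))$ if $d(C_t(x),C_t(y))>\D(x,y)$, and $s_t(x,y)=0$ otherwise. Draw a representative $r_t\sim\U$, and set
\[
g_t(x)=L(x,\cdot)+\lambda s_t(x,r_t),\qquad C_{t+1}(x)(o)\propto C_t(x)(o)\,e^{-\kappa g_t(x)(o)},
\]
where $\kappa=B^{-1}\sqrt{8\ln(q)/k}$. Let $C=\frac1k\sum_{t\le k}C_t$, and output $\D'(x,y)=d(C(x),C(y))$. The values $C_t(r_t)$ are computed from the representatives' losses and mutual distances. After that, $C(x)$ is computed from $L(x,\cdot)$ and the $k$ distances $\D(r_t,x)$.

\textbf{Analysis.}
Let $Y_t=\E_x\langle g_t(x),C_t(x)-C^*(x)\rangle$. The entries of $g_t(x)$ lie in an interval of length $B$. The regret bound for exponential weights \cite[Theorem 2.2]{CL}, applied to each $x$, gives $\sum_tY_t\le B\sqrt{k\ln(q)/2}$.

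The pair $(s_t(x,y),-s_t(x,y))$ is a subgradient of the penalty for $(x,y)$ at $C_t$, and $s_t(y,x)=-s_t(x,y)$. Hence
\[
\E[Y_t\mid r_1,\dots,r_{t-1}]\ge\Phi(C_t)-\Phi(C^*).
\]
Since $|Y_t|\le B$, Azuma's inequality and convexity show that, with probability at least $1-\delta$,
\[
\Phi(C)\le\Phi(C^*)+B\sqrt{\frac{\ln q}{2k}}+B\sqrt{\frac{2\ln(1/\delta)}k}\le\OPT(\D,L)+\eta .
\]
As $C$ is $\D'$-fair and $L(C)\le\Phi(C)$, the metric $\D'$ is $\eta$-lossless for $L$. Also $\Phi(C)\le2$, so Markov's inequality gives $\Pr[\D'>\D+\alpha]\le4/(\lambda\alpha)=\eps$.
\end{proof}

\subsection{The optimal number of representatives}

For two outcomes, we give each individual an interval of permitted acceptance probabilities. The intervals must be wide enough to contain a good classifier, and narrow enough that any choice within them is fair on most comparisons.

Given a set $R$ with labels $f(r)\in[0,1]$, define
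\[
\hi(y)=\min\Big\{1,\min_{r\in R}\big(f(r)+\D(r,y)\big)\Big\},\qquad
\lo(y)=\max\Big\{0,\max_{r\in R}\big(f(r)-\D(r,y)\big)\Big\}.
\]
We say that $y$ \emph{objects to} a labeled individual $x$ if $f(x)+\D(x,y)<\hi(y)$ or $f(x)-\D(x,y)>\lo(y)$. Enlarging $R$ can only remove objections. Set
\[
\beta=\eta\delta/48,\qquad\kappa=\lceil64/\eps\rceil,\qquad J=\lceil64\eps^{-1}\ln(1/\beta)\rceil,\qquad s=\lceil\eps J/4\rceil .
\]
Let $k=\kappa\lceil\log_2(1/\beta)\rceil+J$, and let $n$ be a sufficiently large constant times $k\eta^{-2}\log(k/\eta)$.

\begin{algo}\label{alg:intervals}\leavevmode
\begin{enumerate}
\item Draw $n$ individuals. By linear programming, find a fair $f$ on this sample with least empirical loss. Declare all sample points \emph{active} and set $R=\emptyset$.
\item Repeat the following $\lceil\log_2(1/\beta)\rceil$ times, or until no point is active. Add $\kappa$ independent uniformly random active points to $R$. Then draw $J$ fresh individuals, and deactivate each point to which fewer than $\eps J/16$ of them object.
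\item Draw a fresh \emph{jury} $w_1,\dots,w_J$. Let $a^+(x)$ be the $s$-th smallest of the numbers $\lo(w_i)+\D(w_i,x)$. Let $a^-(x)$ be the $s$-th largest of the numbers $\hi(w_i)-\D(w_i,x)$.
\item Set $u=\min\{\hi,a^+\}$ and $\ell=\min\{u,\max\{\lo,a^-\}\}$. For $x\ne y$, output
\[
\D'(x,y)=\max\{u(x)-\ell(y),\ u(y)-\ell(x)\}.
\]
Let $C(x)$ be the endpoint of $[\ell(x),u(x)]$ that $L(x,\cdot)$ prefers.
\end{enumerate}
\end{algo}

The representatives are $R$ and the jury, at most $k$ in all. We have $0\le\ell\le u\le1$. Also, $\D'(x,y)$ is the supremum of $|g(x)-g(y)|$ over all functions $g$ with $\ell\le g\le u$. So $\D'$ is a metric and $C$ is $\D'$-fair.

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
We treat the two guarantees and the converse in turn.

\textbf{Overestimates.}
Order statistics of $1$-Lipschitz functions are $1$-Lipschitz. So $\hi$, $\lo$, $u$ and $\ell$ are all $1$-Lipschitz for $\D$, and
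\begin{equation}\label{eq:width}
\D'(x,y)\le\D(x,y)+\min\{u(x)-\ell(x),\ u(y)-\ell(y)\}.
\end{equation}
If $\D'(x,y)>\D(x,y)$, then both intervals have positive length, so $\ell=\max\{\lo,a^-\}$ at both $x$ and $y$. It follows that
\begin{equation}\label{eq:bad}
\lo(y)+\D(x,y)<a^+(x)\qquad\text{or}\qquad\hi(y)-\D(x,y)>a^-(x).
\end{equation}

Fix $x$, and condition on steps 1 and 2. Let $v$ be the least number with $\Pr_y[\lo(y)+\D(x,y)\le v]\ge\eps/2$. By a Chernoff bound, at least $s$ jurors satisfy $\lo(w_i)+\D(x,w_i)\le v$, except with probability $e^{-\eps J/16}\le\beta$. In that case $a^+(x)\le v$, and the first alternative in \eqref{eq:bad} has weight at most $\eps/2$. The second alternative is symmetric.

Likewise, at least $s$ jurors lie within distance $\rho_\eps(x)$ of $x$, except with probability $\beta$. Each of them has $\lo(w_i)+\D(w_i,x)\le\lo(x)+2\rho_\eps(x)$. Hence $u(x)-\ell(x)\le2\rho_\eps(x)$. Together with \eqref{eq:width} and $3\beta\le\delta$, this proves (b).

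\textbf{The intervals contain $f$.}
Consider a round of step 2, an individual $y$, and a uniformly random active point $x$ drawn independently of the $\kappa$ new representatives. For $y$ to object to $x$ after the additions, $x$ must be the strict minimizer of $f+\D(\cdot,y)$, or the strict maximizer of $f-\D(\cdot,y)$, among these $\kappa+1$ draws. This has probability at most $2/(\kappa+1)\le\eps/32$. By Markov's inequality, in expectation at most half of the active points stay active.

Call a point \emph{contested} if its objectors have weight more than $\eps/8$. By a Chernoff bound, a contested point is deactivated in a given round with probability at most $e^{-\eps J/64}\le\beta$. The expected numbers of active points sum to at most $2n$ over the rounds, and at most $\beta n$ are expected to be active at the end. So the expected number of points that are contested at the end is at most $3\beta n$.

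An uncontested point $x$ has $s$ or more objectors on the jury with probability at most $e^{-\eps J/24}\le\beta$. If it has fewer, then $a^-(x)\le f(x)\le a^+(x)$. Fairness of $f$ on the sample also gives $\lo(x)\le f(x)\le\hi(x)$, so $f(x)\in[\ell(x),u(x)]$. Thus the expected fraction of sample points whose interval misses $f$ is at most $4\beta$. With probability at least $1-\delta/3$, this fraction is at most $\eta/4$.

\textbf{Loss.}
Wherever the interval contains $f(x)$, the loss of $C$ is at most that of $f$. The empirical loss of $f$ is at most that of an optimal fair classifier. By Hoeffding's inequality, the latter is at most $\OPT(\D,L)+\eta/4$ with probability at least $1-\delta/3$. On these events, the empirical loss of $C$ is at most $\OPT(\D,L)+\eta/2$.

Now condition on the jury, which is independent of the sample. The rule $C$ is determined by at most $k$ sample points and their labels. Rounding the labels to a grid of mesh $\eta/16$ moves $u$, $\ell$ and $C$ by at most $\eta/16$ everywhere. There are $(n/\eta)^{O(k)}$ choices of sample indices and grid labels, and each gives a rule that is independent of the remaining sample points. By Hoeffding's inequality and a union bound, with probability at least $1-\delta/3$ all these rules have true loss within $\eta/8$ of their empirical loss. Therefore
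\[
L(C)\le\OPT(\D,L)+\eta/2+\eta/8+2\cdot\eta/16,
\]
which proves (a).

\textbf{Converse.}
Fix $k$ and let $M\to\infty$. The universe contains two sets $X,Y$ of size $M$, each carrying weight $0.49$ uniformly. It also contains an individual $z_B$ for each $B\subseteq Y$. These share the remaining weight $0.02$ according to the law of a random $B$ that includes each member of $Y$ independently with probability $16\eps$. Set $\D(z_B,y)=1/2$ for $y\in B$, and set all other distances between distinct individuals to $1$. The loss charges $1$ for accepting a member of $Y$ or for rejecting anyone else. Accepting $X$, rejecting $Y$ and assigning $1/2$ to each $z_B$ shows that $\OPT\le0.01$.

With probability at least $1/2$, the output has $L(C)\le0.04$. Fix such an output. All non-representatives in $X$ are at distance $1$ from every representative, so they share one acceptance probability $a$. For large $M$ the loss bound forces $a>0.9$. It also forces $C\le1/5$ on a set $Y'\subseteq Y$ of at least $M/3$ non-representatives.

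A random $B$ avoids the representatives with probability at least $(1-16\eps)^k\ge e^{-32\eps k}$. Independently, $|B\cap Y'|\ge4\eps M$ with probability $1-o(1)$. If both occur and $z_B$ is not itself a representative, then $C(z_B)=a$. In that case $\D'(z_B,y)>0.7>\D(z_B,y)$ on the set $B\cap Y'$, whose weight exceeds $\eps$. So (b) fails for a random individual with probability at least $e^{-32\eps k}/100-o(1)$. This must be at most $\delta$, which gives the bound on $k$.
\end{proof}

\section{Generalization and arbiter query complexity}\label{sec:gen}

Theorems \ref{thm:main} and \ref{thm:removal} use only levels. Theorems \ref{thm:known} and \ref{thm:sharp} can be run on the metric $\lceil m\D\rceil/m$, so that they too use only levels. This does not increase $\OPT$, and it adds at most $1/m$ to each distance.

Levels can be obtained by the sort-and-label method of \cite{Ilv}. To find the levels of $M$ pairs, sort them with $O(M\log M)$ quad queries. Then locate each of the $m$ boundaries by binary search, using $O(m\log M)$ real-valued queries in all. So after training, classifying $N$ individuals takes only $O(\alpha^{-1}\log(kN))$ real-valued queries.

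Ilvento's Assumption 1, for our grid, says that each function $x\mapsto\one[\D(r,x)\le j/m]$ is efficiently PAC learnable from the features of $x$. Under this assumption the arbiter is needed only during training.

\begin{corollary}\label{cor:gen}
Suppose the threshold functions are efficiently PAC learnable, with one polynomial bound for all representatives. Then Theorems \ref{thm:main}, \ref{thm:removal} and \ref{thm:known} hold, with $k$ larger by at most a constant factor, for hypotheses that make no queries after training. The total number of arbiter queries is polynomial in $k$, $1/\alpha$, $1/\eps$, $1/\eta$ and $1/\delta$.
\end{corollary}
\begin{proof}
Reserve half of the failure probability for the threshold learners. Learn each of the $km$ thresholds to error $\xi/(km)$. The predicted signature is then correct outside a set of weight at most $\xi$.

For Theorems \ref{thm:main} and \ref{thm:removal}, take $\xi$ as in Lemma \ref{lem:sketch}, and use predicted signatures to define the cells and the kernels $K_j$. This changes $K_j$ on pairs of weight at most $2\xi$. So $\|K_j-A_j^3\|_2^2\le(\sqrt\xi+\sqrt{2\xi})^2\le6\xi$ under $\U$, which is all that the proof of the lemma used. The $n$ further individuals now need no queries.

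For Theorem \ref{thm:known}, run the learner on $\lceil m\D\rceil/m$ with $\alpha,\eps,\eta$ halved, and take $\xi=\min\{\eps,\eta\}/4$. Evaluating $C$ on predicted signatures adds at most $\xi$ to the loss and at most $2\xi$ to the weight of overestimated pairs.
\end{proof}

\section{Discussion}

\subsection{Summary of main results}
Judgments about boundedly many representatives can replace an arbitrary similarity metric, for every vendor at once. If they must be delivered as one metric whose constraints are enforced on every pair, the number required is superpolynomial in the accuracy and at least exponential in the number of outcomes. If the constraints may depend on the loss, it is polynomial. By Theorem \ref{thm:lower}(c) and Corollary \ref{cor:gen}, the separation in the accuracy persists when thresholds are learnable.

\subsection{What a regulator should publish}
The representatives in Theorem \ref{thm:known} are random, so the arbiter's work does not depend on the loss. A polynomial number of judgments per person thus serves any vendor whose loss is fixed independently of the sample. The expensive step is condensing the judgments into a single set of hard constraints. This suggests publishing the judgments together with a procedure that derives each vendor's constraints from them.

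\subsection{Limitations}
Theorems \ref{thm:main} and \ref{thm:removal} are not practical algorithms, and their bounds do not match Theorem \ref{thm:lower}. For two outcomes, a substantially better upper bound would require progress on the Ruzsa--Szemer\'edi problem. A stronger lower bound might use long chains of constraints, and we do not know whether tower-type growth is necessary. We have also assumed a consistent, exact arbiter and total variation distance. We leave the too-close-to-call model of \cite{Ilv}, and arbiters who disagree, to future work.

\end{document}
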